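# Local Forwardness Does Not Suffice in the Finite: Finite Query Entailment in $\mathcal{ALC}$ with Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bednarczyk's generalisation of Lutz's spoiler technique reduces entailment of unions of conjunctive queries (UCQs) to satisfiability in all "locally-forward" description logics. For finite models it uses a separate hypothesis. We show that the two settings come apart, and determine exactly where, for $\mathcal{ALC}$ and $\mathcal{ALCQ}$, with or without role conjunction, under fixed bounds on the in-degrees and out-degrees of roles.

For all bounds, unrestricted UCQ entailment and finite satisfiability are ExpTime-complete. Let $\lambda$ be the sum of the ratios out-bound/in-bound over the roles of bounded in-degree. Finite controllability holds iff $\lambda<1$. With role conjunction, finite entailment is ExpTime-complete if $\lambda<1$ and 2ExpTime-complete otherwise. Without it, finite entailment is 2ExpTime-complete if $\lambda>1$, at least two roles have bounded in-degree, and one of these is not functional. In all other cases it is ExpTime-complete. In particular, two inverse-functional roles make finite entailment in $\mathcal{ALC}$ exponentially harder than unrestricted entailment.

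## 1 Preliminaries

We assume familiarity with description logics (DLs) [BHLS17].

**DLs.** Concepts of $\mathcal{ALCQ}^\cap$ are built from concept names with $\neg$, $\sqcap$ and restrictions $({\geq}k\ r_1\cap\dots\cap r_m.C)$, where the $r_i$ are role names and $k$ is written in unary. Requiring $m=1$ gives $\mathcal{ALCQ}$, requiring $k=1$ gives $\mathcal{ALC}^\cap$, and requiring both gives $\mathcal{ALC}$. None of these four logics has inverse roles. As a tool we use $\mathcal{ALCQI}$, which adds them to $\mathcal{ALCQ}$.

A knowledge base (KB) is a finite set of concept inclusions (GCIs) and assertions $C(a)$, $r(a,b)$, $\neg r(a,b)$. Different names may denote the same element.

**Degree bounds.** We restrict the interpretations as follows.

**Definition 1.1.** A *profile* $\delta$ assigns to every role name $r$ two numbers $\mathrm{in}_r,\mathrm{out}_r\in\{1,2,\dots,\infty\}$, only finitely many of which are finite. An interpretation *obeys* $\delta$ if every element has at most $\mathrm{in}_r$ $r$-predecessors and at most $\mathrm{out}_r$ $r$-successors. A role is *bounded* if $\mathrm{in}_r<\infty$, and *free* otherwise. The *load* of $\delta$ is
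$$\lambda=\sum_{r\text{ bounded}}\frac{\mathrm{out}_r}{\mathrm{in}_r}\in[0,\infty].$$

A role is *functional* if $\mathrm{out}_r=1$ and *inverse-functional* if $\mathrm{in}_r=1$. We write $\mathcal L_\delta$ for the logic $\mathcal L$ with its models restricted to those obeying $\delta$. The profile is fixed and is not part of the input.

**Graphs and lifts.** A *graph* is a directed multigraph with labelled vertices and edges. Paths, cycles and trees ignore directions unless we say otherwise. Loops and pairs of parallel edges count as cycles, and the *girth* is the least length of a cycle.

We view interpretations as graphs, ignoring all symbols that occur neither in the input nor in the finite bounds of $\delta$. For logics with role conjunction there is one edge per related pair, labelled with the set of its roles. For the other logics there is one edge per triple $(d,r,e)$. The *core* of an interpretation is the subgraph induced by its named elements.

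A label-preserving graph homomorphism $h:\mathcal J\to\mathcal I$ is a *lift* if it maps the edges leaving each $x$ bijectively to the edges leaving $h(x)$. It is a *cover* if it is surjective and is bijective on entering edges as well. We say that $x$ lies *above* $h(x)$, and likewise for edges. Induction on concepts gives:

**Fact 1.2.** A lift of an interpretation is an interpretation with the same out-degrees, in which $x$ and $h(x)$ satisfy the same concepts of the logic at hand. Covers also preserve in-degrees and $\mathcal{ALCQI}$-concepts. If an induced subgraph is mapped isomorphically onto the core and the names are interpreted there, then every KB true in $\mathcal I$ remains true.

**Fact 1.3** (cf. [Ott04]). For every $n$, every finite graph has a finite cover of girth $>n$.

*Proof.* Free groups are residually finite. So the edges generate a finite group in which no non-empty reduced word of length $\le n$ is trivial. For every edge $f$ from $d$ to $e$ and every group element $\gamma$, put an edge from $(d,\gamma)$ to $(e,\gamma f)$. ∎

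We need a variant that leaves the core intact, obtained by edge swaps in the spirit of [PH09]. For a subgraph $C$ of $G$, let $G/C$ result from deleting the edges of $C$ and merging its vertices into one.

**Lemma 1.4.** For every finite graph $G$, subgraph $C$ and $n\ge1$, there is a finite cover $G'$ with a subgraph $C'$, mapped isomorphically onto $C$, such that $G'/C'$ has girth $>n$.

*Proof.* We may assume that $C$ is non-empty. Take a cover of girth $>n+2$. For every vertex $a$ of $C$, take a private copy $G_a$ of it and a vertex $x_a\in G_a$ above $a$. For every edge $f$ of $C$ from $a$ to $b$, consider the edges $x_a\to y$ and $z\to x_b$ above $f$. Replace them by $x_a\to x_b$, which goes into $C'$, and by a *crossing* $z\to y$. The result is still a cover.

The *ports* of $G_a$ are $x_a$ and its neighbours along deleted edges. Two ports were joined by at most two deleted edges, so every surviving path of $G_a$ between them is longer than $n$. Each port other than $x_a$ meets exactly one crossing. Hence a cycle of $G'/C'$ through a crossing contains a surviving path between two different ports. A cycle without crossings is a cycle of some $G_a$. ∎

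**Queries and diagrams.** A conjunctive query (CQ) is an existentially closed conjunction of atoms $A(x)$ and $r(x,y)$. A UCQ $q$ is a disjunction of variable-disjoint CQs, and $|q|$ is its number of atoms. A *countermodel* is a model of a KB $\mathcal K$ without a match of $q$. The query is *(finitely) entailed* if there is no (finite) countermodel. A logic is *finitely controllable* if the two notions agree for all KBs and UCQs. Note that a match in a lift of $\mathcal I$ projects to a match in $\mathcal I$.

A *diagram* $D$ for $\mathcal K$ identifies some names and fixes the edges between the remaining ones, consistently with the role assertions of $\mathcal K$. To obtain $\mathcal K_D$, perform the identifications and replace the role assertions by the following, with fresh concept names $N_a$:

- $N_a(a)$, and $\neg N_a(b)$ for $b\neq a$;
- $r(a,b)$ if this holds in $D$, and $(\forall r.\neg N_b)(a)$ otherwise.

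Every model of $\mathcal K_D$ has core $D$, and every model of $\mathcal K$ expands to a model of some $\mathcal K_D$. There are exponentially many diagrams.

**Decision problems.** Lutz [Lut08] showed that CQ entailment is ExpTime-complete for $\mathcal{ALCHQ}$ and 2ExpTime-hard with inverse roles. Bednarczyk [Bed21] turned the upper bound into a black box, which was developed further in [BR23]. In a *locally-forward* DL, UCQ entailment reduces to exponentially many satisfiability tests of polynomial size. The same holds over finite models if the DL is *finitary locally-forward*. We ask whether this second hypothesis is needed.

It is classical that degree bounds force extra edges in finite models [CKV90, LN90]. Finite query answering under this effect has been studied for languages that can ask for predecessors anyway [Ros08, PH09, ILS14, AB20]. We know of no earlier analysis of its cost in languages that cannot. We use four published results.

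- **(F1)** UCQ entailment for $\mathcal{ALCQ}^\cap$ is in ExpTime [Bed21, BR23].
- **(F2)** $\mathcal{ZOQ}$, and hence its fragment $\mathcal{ALCQ}^\cap$, is finitely controllable [BK22].
- **(F3)** Finite satisfiability of $\mathcal{ALCQI}$-KBs, with ABoxes, is in ExpTime [LST05].
- **(F4)** Finite and unrestricted satisfiability of $\mathcal{ALC}$-KBs coincide and are ExpTime-hard [BHLS17].

## 2 Finite query entailment under degree bounds

With role conjunction, the complexity will depend on the load alone. Without it, we need one more notion.

**Definition 2.1.** A profile is *tame* if it falls under one of the following regimes.

- **(I)** Every bounded role is functional.
- **(IIa)** There is at most one bounded role.
- **(IIb)** $\lambda\le1$.

By regime II we mean IIa or IIb.

### 2.1 An informal explanation

Bounds on in-degrees are harmless over arbitrary models, since unravelling leaves every unnamed element with one predecessor. A finite model has to reuse elements. An $r$-edge takes up a fraction $1/\mathrm{in}_r$ of the capacity of its target, so the edges leaving one element take up at most $\lambda$ elements. If $\lambda<1$, there is room to spare (Step I).

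If $\lambda\geq1$, a KB can use up all the room. For instance, if $r$ is inverse-functional, then $X\sqsubseteq\exists r.Y$ and $Y\sqsubseteq\exists r.X$ give every $X$ in a finite model a predecessor in $Y$ (Step II). With role conjunction, or for a profile that is not tame, such predecessors suffice for a doubly exponential lower bound (Step III).

For tame profiles, predecessors may still be forced. However, every finite model has a finite lift in which a small query sees them only in a rigid pattern (Step IV). Polynomially many concepts then describe all matches (Step V), and spoilers work again (Step VI). The results are collected in Theorem 2.17.

### 2.2 Step I: Load below one

Let every edge $f$ of a finite graph $G$ have a positive integer *capacity* $c(f)$ and *weight* $1/c(f)$. Let $W(d,e)$ be the total weight of the edges from $d$ to $e$. Unless stated otherwise, an $r$-edge has capacity $\mathrm{in}_r$. A *source* is a vertex that no edge enters.

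**Lemma 2.2.** Let $m$ be a row vector of positive integers, divisible by all capacities, with $mW\le m$. There is a lift $G[m]$ with $m(d)$ vertices above each $d$, of which $(m-mW)(d)$ are sources. Every other vertex is entered by exactly $c(f)$ edges, all above the same edge $f$.

*Proof.* For every edge $f$ from $d$ to $e$, reserve $m(d)/c(f)$ private copies of $e$. Distribute the $m(d)$ edges above $f$ evenly among them. ∎

We obtain such vectors in two ways.

- $G$ is *leaking* if all row sums of $W$ are at most $1$ and every vertex has a directed path to a vertex with row sum below $1$. Then $\sum_iW^i=(\mathrm{Id}-W)^{-1}$ is non-negative and rational. A suitable multiple of $(1,\dots,1)(\mathrm{Id}-W)^{-1}$ yields at least two sources above every vertex.
- $G$ is *balanced* if it is strongly connected and $W$ has spectral radius $1$. By the Perron–Frobenius theorem, $W$ has positive left and right eigenvectors for the eigenvalue $1$, and they can be chosen rational. A suitable multiple of the left one satisfies $mW=m$.

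**Lemma 2.3.** For every $\delta$, UCQ entailment for $\mathcal{ALCQ}^\cap_\delta$ is in ExpTime. If $\lambda<1$, this logic is finitely controllable.

*Proof.* For a diagram $D$ obeying $\delta$, let $\mathcal K_D^+$ be the ordinary $\mathcal{ALCQ}^\cap$-KB that extends $\mathcal K_D$ with GCIs for the out-degree bounds. A countermodel obeying $\delta$ yields a countermodel for some $\mathcal K_D^+$.

Conversely, take a countermodel for $\mathcal K_D^+$, keep its core, and unravel all other edges into forward trees. In this lift, named elements are entered only by core edges, and every other element is entered by one edge. So it obeys $\delta$, and the first claim follows from (F1).

Now let $\lambda<1$. By (F2), if $\mathcal K_D^+$ has a countermodel then it has a finite one, $\mathcal I$. Let $G$ consist of all elements of $\mathcal I$ and the edges that carry a bounded role. The capacity of an edge is the least $\mathrm{in}_r$ among its roles. All row sums are at most $\lambda$, so $G$ is leaking.

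Take $G[m]$ with two sources $d',d''$ above each $d$. For every remaining edge of $\mathcal I$, from $d$ to $e$, add an edge with the same label from each copy of $d$ to $e''$. Finally, for every core edge from $a$ to $b$, redirect the edge above it that leaves $a'$ to $b'$. The result is a finite lift that obeys $\delta$, and the vertices $a'$ induce a copy of the core. It is a countermodel by Fact 1.2. ∎

### 2.3 Step II: Forcing predecessors

A *scheme* is a balanced graph whose edges are labelled with bounded roles, such that:

- every vertex is left by at most $\mathrm{out}_r$ $r$-edges;
- all edges entering a vertex have the same role;
- no two edges agree in both source and target.

Its *TBox* treats the vertices as pairwise disjoint concept names and contains $Q\sqsubseteq\exists r.Q'$ for every edge $(Q,r,Q')$.

**Lemma 2.4.** In a finite model of this TBox that obeys $\delta$, choose a witness for every edge $(Q,r,Q')$ and every element of $Q$. Then every element of every vertex concept is chosen as a witness.

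*Proof.* Let $m(Q)$ be the size of $Q$. If the edges entering $Q'$ have role $r$, an element of $Q'$ is chosen at most $\mathrm{in}_r$ times, since different choices come from different predecessors. Hence $mW\le m$. Multiplying by a positive right eigenvector gives $mW=m$. So every element of $Q'$ is chosen exactly $\mathrm{in}_r$ times. ∎

**Lemma 2.5.**

(a) If $\lambda\geq1$, some scheme has vertices $X\ne Y$ such that the only edge entering $X$ comes from $Y$.

(b) If $\lambda>1$ and $w$ is a non-empty word of bounded roles, some scheme has a directed path labelled $w$ from a vertex $Y$ to a vertex $X\neq Y$, such that each of its edges is the only edge leaving its source and the only edge entering its target.

*Proof.* Take an alphabet with $\mathrm{out}_r$ letters of role $r$ and weight $1/\mathrm{in}_r$, for each bounded $r$. Its total weight is $\lambda$. If it is infinite, keep a finite part of weight above $1$. The weight $\mathrm{wt}$ of a word is the product of the weights of its letters.

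(b) Fix a bounded role $r$ and put $c=\mathrm{in}_r/\mathrm{wt}(w)$, which is an integer. The total weight of the words of length $k$ grows exponentially in $k$. These words fall into polynomially many classes according to their letter counts. So for large $k$ some class has weight at least $c$. Its words all have the same weight, the reciprocal of an integer. Hence it has a subset of weight exactly $c$.

Take the prefix tree of this subset, with root $X$. Join each leaf by an $r$-edge to a new vertex $Y$, and join $Y$ to $X$ by a new path labelled $w$. Assign to each prefix its weight, and to each vertex of the new path the reciprocal of the weight of the rest of the path. This is a positive vector fixed by $W$, so the graph is balanced.

(a) By (b), only $\lambda=1$ remains. Fix a letter $\alpha$, and take vertices $X$, $Y$ and $Q_\beta$ for the letters $\beta\ne\alpha$. The letter $\beta$ leads from every vertex to $Q_\beta$. The letter $\alpha$ leads from $Y$ to $X$, and from every other vertex to $Y$. This graph is strongly connected and all its row sums are $1$. ∎

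**Corollary 2.6.** If $\lambda\ge1$, some satisfiable $\mathcal{ALC}_\delta$-KB has no finite model.

*Proof.* Take the scheme from (a), with edge $(Y,r,X)$. Add $(X\sqcap A)(a)$ and $Y\sqsubseteq\forall r.\neg A$ to its TBox. Unravelling the scheme from $X$ gives a model. Lemma 2.4 excludes finite ones. ∎

### 2.4 Step III: The lower bound

**Lemma 2.7.** Finite CQ entailment is 2ExpTime-hard

(A) for $\mathcal{ALC}^\cap_\delta$ if $\lambda\ge1$, and

(B) for $\mathcal{ALC}_\delta$ if $\delta$ is not tame.

The proof follows Lutz's plan for $\mathcal{ALCI}$ [Lut08], in which a query compares tape cells by measuring distances along a reflexive and symmetric relation. We store the head position at the root of each configuration, as in [BR22]. Our task is to produce the relation by counting, within the degree bounds.

*Proof.* We reduce from acceptance by alternating Turing machines that use exponential space, halt on all branches, and have two successors for each non-halting configuration. This problem is 2ExpTime-hard [CKS81].

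**Legal trees.** Consider binary trees labelled with valuations of polynomially many letters. Nodes with the letter $\mathrm{Inner}$ have two children, and the others have none. A possibly infinite tree is *legal* if it has the following form, with unused children being dummy leaves.

- A *configuration node* of level $k$ stores $k\bmod 6$, a state, a head position and a scanned symbol. If $k>0$, it also stores the previous head position and the symbol written there. The root has level $0$ and carries the initial data. Rejecting states are forbidden.
- Below its right child, at distance $4$ from the configuration node, lie configuration nodes of level $k+1$, updated according to the transitions. There are two for a universal state, with the paths splitting at the right child. There is one for an existential state and none for an accepting state.
- Below its left child, the tree branches over all tape positions $p$ and chooses symbols $\mathrm{old}(p)$ and $\mathrm{new}(p)$. At level $0$, $\mathrm{new}$ is the initial tape. At other levels, $\mathrm{new}$ is the written symbol at the previous head position and equals $\mathrm{old}$ elsewhere. At the head position, $\mathrm{new}$ is the scanned symbol.
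- For each $p$ the tree branches further into *key nodes*, which carry *keys* coded as bit strings of a common length. One has the key $(k\bmod3,\,p,\,\mathrm{new}(p))$. If $k>0$, there is also one with the key $((k-1)\bmod3,\,p,\,\gamma)$ for every symbol $\gamma\ne\mathrm{old}(p)$.
- Key nodes lie at a fixed depth $\ell$ below their configuration node, and at distance at least $6$ from one another. They carry the letter $\mathrm{Even}$ or $\mathrm{Odd}$ according to $k$. Each key node $u$ has a designated descendant $u^\downarrow$ at distance $3$. Both are inner nodes.
- For every bit position $i$ and $b\in\{0,1\}$, a letter $M_{i,b}$ marks exactly one of $u,u^\downarrow$ for each key node $u$, and no other nodes. For even $u$ it marks $u^\downarrow$ iff bit $i$ of the key differs from $b$. For odd $u$ it marks $u^\downarrow$ iff that bit equals $b$.

These conditions only involve copying, comparing and updating stored bit strings. So legality is expressed by two propositional formulae of polynomial size: $\varphi_0$ for the root, and $\varphi$ for an inner node together with its children.

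A *clash* is a pair of key nodes with equal keys that belong to a configuration node and one of its successors. It occurs iff $\mathrm{new}$ of the former differs from $\mathrm{old}$ of the latter. Hence a clash-free legal tree exists only if the machine accepts. If the machine accepts, there is a finite one.

**The KB.** We choose words $w_0,w_1$ and two disjoint schemes with distinguished vertices $X_j,Y_j$, for $j\in\{0,1\}$.

In case (A), let $w_0=w_1=t$ for a role $t$ without any bounds. Take the schemes from Lemma 2.5(a), and strengthen the GCI $Y_j\sqsubseteq\exists r.X_j$ to $Y_j\sqsubseteq\exists(r\cap t).X_j$.

In case (B), we have $\lambda>1$, and there are bounded roles $r\ne s$ with $\mathrm{out}_r\ge2$. Let $w_0=rr$ and $w_1=rrs$, and take the schemes from Lemma 2.5(b).

In both cases, Lemma 2.4 gives every element of $X_j$ in a finite model a $w_j$-predecessor in $Y_j$. Every letter becomes a concept name, with two further copies in which a node stores the labels of its children. For a literal $L$ and $c\in\{\mathrm{left},\mathrm{right}\}$, we write $L^c$ for the copy. The KB $\mathcal K$ consists of the two TBoxes, the assertion $(\mathrm{Node}_0\sqcap\varphi_0)(a)$, and, for all $j,c,L$,
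$$\mathrm{Node}_j\sqcap\mathrm{Inner}\sqsubseteq X_j\sqcap\varphi,\qquad Y_j\sqsubseteq\exists w_j.Z_{j,c},\qquad Z_{j,c}\sqsubseteq\mathrm{Node}_{1-j},$$
$$Y_j\sqcap\exists w_j.(X_j\sqcap L^c)\sqsubseteq\forall w_j.(\neg Z_{j,c}\sqcup L).$$
Here $\exists w_j$ and $\forall w_j$ abbreviate nested restrictions.

**The query.** Let $E_j(x,z)$ be the CQ stating that some element of $Y_j$ has $w_j$-paths to both $x$ and $z$. Let $\mathrm{Near}_m$ be the composition $E_0\circ E_1\circ E_0\circ\cdots$ with $m+1$ factors. With $\kappa=2\ell+4$, let $q$ be the conjunction of $\mathrm{Even}(u)$, $\mathrm{Odd}(v)$ and, for all $i,b$,
$$M_{i,b}(x_{i,b})\wedge M_{i,b}(y_{i,b})\wedge\mathrm{Near}_3(u,x_{i,b})\wedge\mathrm{Near}_3(v,y_{i,b})\wedge\mathrm{Near}_{\kappa+3}(x_{i,b},y_{i,b}).$$

A *$j$-family* of a legal tree consists of an inner node whose depth has parity $j$, together with its children.

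*Claim.* If $E_j$ is read as "lie in a common $j$-family", then $q$ matches in a legal tree iff the tree has a clash.

First, $\mathrm{Near}_m$ holds between inner non-root nodes at distance $\le m$. Indeed, the families along the connecting path alternate once its apex is bypassed by a step between siblings, and we can pad with reflexive steps at both ends. Second, $\mathrm{Near}_m$ fails at distance $\ge m+3$. Indeed, a sequence of steps within families must visit every node of the connecting path, except possibly the apex.

Let $u,v$ be a clash, with $u$ even. Their distance is $\kappa$. For all $i,b$, exactly one of $u^\downarrow,v^\downarrow$ is marked $M_{i,b}$, so the two marked nodes are at distance $\kappa+3$. This gives a match.

Conversely, in a match we have $x_{i,b}\in\{u,u^\downarrow\}$ and $y_{i,b}\in\{v,v^\downarrow\}$, and these two nodes are at distance $\le\kappa+5$. Configuration nodes of opposite parity that are not consecutive are at distance $\geq10$. That would put $u$ and $v$ at distance $\ge\kappa+6$. So they belong to consecutive configurations, and no $M_{i,b}$ marks both $u^\downarrow$ and $v^\downarrow$. Taking for $b$ the $i$-th bit of the key of $v$ shows that the keys agree. This proves the claim.

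**If the machine rejects.** Let $\mathcal I$ be a finite model obeying $\delta$. Starting from $a$, we read off a legal tree with a label-preserving map into $\mathcal I$. For an inner node of parity $j$, pick a $w_j$-predecessor in $Y_j$ and take its witnesses for $Z_{j,\mathrm{left}}$ and $Z_{j,\mathrm{right}}$ as children. The images of the members of a $j$-family are related by $E_j$. The tree has a clash, so $\mathcal I\models q$.

**If the machine accepts.** Take many disjoint copies of a finite clash-free legal tree. For each $j$, apply Lemma 2.2 to scheme $j$ with $mW=m$, and identify the vertices above $X_j$ with the inner nodes of parity $j$. A suitable number of copies makes the cardinalities agree. The *hubs* of such a node $x$ are the vertices above $Y_j$ whose lift of the distinguished edge or path ends in $x$. Every vertex above $Y_j$ is a hub of exactly one node.

In case (A), relate each hub of $x$ by $t$ to $x$ and to its two children.

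In case (B), the paths from the hubs to $x$ form a tree with layers $V_0,V_1,\dots,V_{|w_j|}=\{x\}$. Make one fresh copy of $V_1$. For each child $z$ of $x$, make a copy of the later layers, with $z$ in place of $x$. Copy the edges accordingly, starting from the original hubs $V_0$. The fresh vertices are unlabelled.

The result obeys $\delta$. This is clear in case (A). In case (B), hubs and copies of $V_1$-vertices have two $r$-successors, and copies have the in-degrees of their originals. A tree node is entered through the last letter of $w_j$ as a parent and through the last letter of $w_{1-j}$ as a child, and these two roles differ.

Interpret $a$ as a root and the remaining concept names as intended, on tree nodes only. The $w_j$-successors of a hub of $x$ are exactly $x$ and its children. So we have a finite model of $\mathcal K$ in which $E_j$ means "lie in a common $j$-family". By the claim it is a countermodel. ∎

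### 2.5 Step IV: Finite lifts for tame profiles

Until Lemma 2.15 we work without role conjunction, and we fix a tame profile together with one regime that applies to it. Let $\mathcal I$ be a finite interpretation obeying $\delta$, and let $n\geq1$. Let $\mathcal I_B$ consist of all elements of $\mathcal I$ and its bounded edges.

We first define a set $U$ of elements that no bounded edge leaves. In regimes I and IIa, it is the whole domain.

In regime IIb, the bounded edges leaving an element have total weight at most $1$. Call a strongly connected component $C$ of $\mathcal I_B$ *full* if, for each of its elements, the edges from that element into $C$ have total weight $1$. Then $C$ is balanced and no bounded edge leaves it. Call a full component *pure* if any two of its edges with a common target have the same role. Let $U$ be the union of the pure components.

**Lemma 2.8.** In regime IIb, for every $d\notin U$ there is a finite lift $P_d$ of $\mathcal I_B$ that obeys $\delta$, has girth $>n$, and splits into a *centre* and *pendants* such that:

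1. each pendant is joined to the rest by a single edge, its *link*, which starts in the centre;
2. apart from links, edges with a common target have the same role;
3. the centre contains a source above $d$, called the *entry*.

*Proof.* In a pure component $C$, each element receives weight at most $1$ from $C$, and the total is $|C|$. So each element already has the maximal number of predecessors for its role. A bounded edge entering $C$ from outside must therefore have a different role.

An *exit* is a bounded edge that starts outside $U$ and whose target is also entered by an edge $f$ of a full component, with a different role. We have just seen that every bounded edge into $U$ from outside is an exit. Also, every full component that is not pure contains an exit.

Let $G$ be $\mathcal I_B$ without $U$ and without the exits. It is leaking. Otherwise it would contain a full component that lies outside $U$ and has no exit, which is impossible.

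The centre is a cover of girth $>n$ of a graph $G[m]$ with sources above all vertices. For each vertex $x$ of the centre and each exit leaving $h(x)$, let $f$ be as in the definition of an exit and let $C$ be its component. Attach as a pendant a private cover of girth $>n$ of some $C[m']$. The link lies above the exit and leads from $x$ to a vertex whose entering edges lie above $f$. ∎

For $d\in U$, let $P_d$ be a cover of girth $>n$ of the restriction $\mathcal I_B{\restriction}U$, with any vertex above $d$ as its entry.

We also define a graph $R$. Apply Lemma 1.4 to $\mathcal I_B{\restriction}U$ and its subgraph induced by the named elements, and call the result the *$U$-part*. For every named $a\notin U$, add a copy of $P_a$, whose entry represents $a$. Now every named element has a representative. Add the missing core edges between the representatives. Whenever the start of such an edge was already left by an edge above the same edge of $\mathcal I$, delete the old one. The edges entering a representative lie above distinct edges of $\mathcal I$, so $R$ obeys $\delta$.

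Call $R$ and the graphs $P_d$ *pieces*. For each vertex $x$ of a piece and each free edge from $h(x)$ to some $d$ that is not yet lifted at $x$, add an edge from $x$ to the entry of $P_d$. These edges form a graph whose vertices are the pieces. Take a cover of that graph of girth $>n$, and replace each of its vertices by a copy of the corresponding piece.

The result $\mathcal H$ is a finite lift of $\mathcal I$ that obeys $\delta$. It contains several copies of the core, and we call all their vertices and edges *core* vertices and edges. By construction:

- **(H1)** The graph of pieces has girth $>n$. So does $\mathcal H$ once every copy of the core is contracted to its own vertex.
- **(H2)** A non-core edge that enters a core vertex is bounded and lies above a non-core edge of $\mathcal I$.

A vertex of $\mathcal H$ may still have unrelated $r$-predecessors. Without degree bounds, one can unravel and then reuse only elements with the same recent history [BBR20]. The next construction has a similar effect and preserves the in-degrees.

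For each vertex and each bounded role $r$, the non-core $r$-edges entering that vertex form a *bundle*, if there are any. All non-core free edges entering it form one further bundle. A *selection* $\sigma$ picks one edge from every bundle. For a non-core edge $f$, let $\sigma[f]$ pick $f$ from its bundle and agree with $\sigma$ elsewhere. For a core edge $f$, let $\sigma[f]=\sigma$.

The graph $\mathcal J$ has the vertices $(x,\sigma)$, labelled like $x$. For every edge $f$ of $\mathcal H$ from $x$ to $y$, it has an edge above $f$ from $(x,\sigma)$ to $(y,\sigma[f])$. Fix a selection $\sigma_0$ and a copy of the core, and interpret each name $a$ as $(a,\sigma_0)$ in this copy.

A subgraph of $\mathcal H$ is *slim* if it is connected, has at most $n$ edges, and has at most one edge in each bundle.

**Lemma 2.9.** $\mathcal J$ obeys $\delta$ and satisfies every $\mathcal{ALCQ}$-KB that $\mathcal I$ satisfies. For every match in $\mathcal J$ of a connected CQ with at most $n$ atoms, the image in $\mathcal H$ is slim.

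*Proof.* $\mathcal J$ is a lift with an induced copy of the core, so Fact 1.2 applies. Consider a vertex $(y,\sigma)$ and a bundle entering $y$. Only the selected edge of the bundle, say from $x$, contributes edges entering $(y,\sigma)$. They start at the vertices $(x,\sigma')$ where $\sigma'$ agrees with $\sigma$ outside the bundle. Their number is the size of the bundle. Each core edge contributes one edge. So the in-degrees of bounded roles are those of $\mathcal H$.

Suppose that two atoms are matched above different edges $f,f'$ of a bundle entering $y$. Choose these atoms and a path between them in the query so that the path is shortest. Then no atom of the path lies above the bundle, so the edge selected from the bundle is constant along the path.

By (H1), the image of the query is a tree once cores are contracted. Deleting $f$ and $f'$ from this tree separates $y$ and the two start vertices from one another. So the path runs from the target of the first atom to the target of the second. But $f$ is selected at the former and $f'$ at the latter, a contradiction. ∎

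### 2.6 Step V: Rolling-up with predecessors

A *junction* of a tree is a vertex entered by more than one edge.

**Definition 2.10.** A finite rooted tree is *good* if its root meets exactly one edge and the following hold.

- **(G1)** Edges with a common target have different roles.
- **(G2)** Free edges point away from the root.
- **(G3)** In regime I: no two edges leaving a vertex have the same bounded role.
- **(G4)** In regime II: the root edge points away from the root. Every junction $d$ is entered by exactly two edges, one of which comes from its parent. No other junction is connected to $d$ by bounded edges within the subtree of $d$.

A good tree remains good if we cut off subtrees below the root edge. An edge pointing away from the root, together with the subtree below it, also forms a good tree.

**Lemma 2.11.** Let $T$ be a slim subgraph of $\mathcal H$.

(a) If $T$ has no core vertex, it becomes a good tree when we add a new root with a free edge to a suitable vertex.

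(b) Otherwise $T$ consists of a *skeleton* with good trees attached at their roots. The skeleton consists of a part of one copy of the core and, in regime II, at most one *line* for each core vertex. A line is a directed path of bounded non-core edges that ends in that vertex and is otherwise disjoint from the rest of the skeleton.

*Proof.* By (H1), $T$ is a tree once cores are contracted, and the pieces that it meets also form a tree. The edges entering a piece from outside form one bundle, so $T$ enters each piece at most once. Hence there is a unique *top* piece, and all edges between pieces point away from it. Copies of $R$ are never entered, so only the top piece can be one.

In case (a), choose a vertex of the top piece that no edge of $T$ enters. Choose it in a centre if $T$ meets a centre in the top piece. This is possible because edges entering a centre vertex from within the piece start in that centre.

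In case (b), regime I needs no lines. In regime II, a core vertex outside the $U$-part is entered by no non-core edge. A vertex of the $U$-part is entered by at most one non-core edge of $T$. Following these edges backwards from the core gives the lines. All remaining non-core edges at the skeleton point away from it.

Now (G1) holds by slimness, (G2) by the choice of the top piece, and (G3) by functionality. It remains to check (G4) for junctions outside the skeleton. There are two kinds.

- The target of a link, entered by the link and by one edge of the pendant.
- The entry of a piece $P_d$ with $d\in U$, entered by a free edge and by one bounded edge.

Links and free edges of $T$ point away from the root, by its choice. Below such a junction, bounded edges stay inside its pendant or piece, which contains no other junction. ∎

A walk in a tree spells a word, with a *forward* letter $r$ for an $r$-edge traversed in its direction and a *backward* letter $r^-$ otherwise. A walk is *proper* if it starts at the root and does not return there before its end.

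**Lemma 2.12.** Suppose that two proper walks, in possibly different good trees, spell the same word. Then both end at the root or neither does. In regime I, they end at the same depth. In regime II, if both end at junctions, then the parent edges of these junctions have the same role.

*Proof.* In regime I, conditions (G1)–(G3) imply that no path down from the root spells a word containing $rr^-$ or $r^-r$. So the final depth is the length of the freely reduced word.

In regime II we use induction on the length. If a non-empty factor of the word labels a closed subwalk in both trees, we delete it and apply the induction hypothesis. So assume that the word is non-empty and has no such factor.

By (G1), there is no factor $rr^-$. There is no backward free letter either. To see this, take the first one. By (G2), some forward free letter precedes it, and we take the last such. Between the two letters, the walk uses bounded edges below a free edge. By (G2), that edge is the only free edge entering this region. So the factor from the one letter to the other is closed.

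Cut the word before each free letter. Every segment starts with a run of forward letters, and these lead downwards. Suppose that this run ends with $r$ and is followed by a backward letter. That letter has another role, so the walk is at a junction $d$ whose parent edge has role $r$. Let $Z$ be the set of vertices connected to $d$ by bounded edges within its subtree. By (G4), $d$ is the only junction in $Z$.

The backward run starts by moving to a child of $d$. It cannot revisit $d$, since a tree has no directed cycle. Thus it stays in $Z$, and so does the next forward run. If another backward letter followed, the walk would again be at a junction, hence at $d$. The two runs would then form a closed subwalk in both trees, which we excluded.

So each segment has at most one backward run, and the walk stays below the first edge of the segment. In particular, it does not end at the root. Suppose that it ends at a junction. If the last segment has no backward run, its last letter is the role of the parent edge. Otherwise the walk ends in $Z$, hence at $d$, and the role is $r$. In both cases the word determines the role. ∎

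For a set $V$ of variables of a UCQ $q$, let $q_V$ consist of the atoms that mention a variable of $V$. Let $g$ be a role atom and $x$ one of its variables. A *$(g,x)$-branch* consists of:

- a set $V$ of variables, connected by atoms within $V$, with $g\in q_V$ and $x\notin V$;
- a match $\pi$ of $q_V$ in a good tree that sends exactly the variables outside $V$ to the root.

A *tree concept* is built from $\top$ and concept names with $\sqcap$, $\exists r$ and $\exists r^-$. We identify it with the rooted tree that it describes. The next lemma replaces the maximal fork rewriting of [Lut08, Bed21]. In regime I it amounts to Stallings folding [Sta83].

**Lemma 2.13.** All $(g,x)$-branches have the same set $V$. If there is one, we can compute in exponential time a tree concept $\mathrm{Match}_{g,x}$ of size $O(|q|)$ such that:

1. it holds at the root of the tree of every $(g,x)$-branch;
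2. $q_V$ has a match in it that sends the variables outside $V$ to the root.

*Proof.* Take branches $(V,\pi)$ and $(V',\pi')$, and a walk in the query that starts with $g$ and continues inside $V$. Suppose that it leaves $V'$, and stop at the first such step. Then both its images are proper, but only the image under $\pi'$ ends at the root. This contradicts Lemma 2.12. So $V\subseteq V'$, and equality follows by symmetry.

Identify two variables of $q_V$ if they have the same image under every $(g,x)$-branch, and merge identical atoms. All branches factor through the resulting connected query $\hat q$. We show that $\hat q$ is a tree. Then it can serve as $\mathrm{Match}_{g,x}$, with the class of $x$ as its root. It has no loops, so suppose that it has a simple cycle of length at least two.

In regime I, the depth of a variable does not depend on the branch, by Lemma 2.12. Take a deepest variable of the cycle. Every branch maps both its cycle atoms to its parent edge. So these atoms coincide in $\hat q$, a contradiction.

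In regime II, the cycle is not directed, so two of its atoms have a common target $z$. Their roles differ, since otherwise they would coincide by (G1). Thus every branch maps $z$ to a junction. By Lemma 2.12, the same one of the two atoms, say $e$, is mapped to the parent edge by every branch.

Walk around the cycle, starting along $e$. Under each branch $\pi$ this walk is closed, so it returns across $\pi(e)$. Apply Lemma 2.12 to the good trees formed by $\pi(e)$ and the subtree below it. It shows that the first return happens at the same step for all branches. The atom used at that step therefore coincides with $e$ in $\hat q$, a contradiction.

To compute $\hat q$, it suffices to enumerate the branches whose trees have at most $|q|$ edges. ∎

For a variable $y$, apply the lemma to $q$ extended with an atom $t_0(y',y)$, where $t_0$ is a fresh free role and $y'$ is a fresh variable. If a $(t_0(y',y),y')$-branch exists, its set $V$ is the connected component of $y$, and the concept has the form $\exists t_0.\mathrm{Match}_y$.

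Let $\Theta$ consist of the concept names of $q$ and all the concepts $\mathrm{Match}_{g,x}$ and $\mathrm{Match}_y$. It has $O(|q|)$ elements.

### 2.7 Step VI: Spoilers and the algorithms

Fix an $\mathcal{ALCQ}$-KB $\mathcal K$ and a UCQ $q$, and let $n=|q|$. A *summary* $S$ consists of:

- a diagram $D$;
- in regime II, for every name $a$, a line $a=v_0\xleftarrow{r_1}v_1\xleftarrow{r_2}\cdots\xleftarrow{r_j}v_j$ with $0\le j\le n$, bounded roles $r_i$ and fresh vertices $v_1,\dots,v_j$;
- a set $\tau(v)\subseteq\Theta$ for each of these vertices, and a further set $\tau_*\subseteq\Theta$.

The structure $\mathcal I_S$ consists of $D$ and the lines, with the trees from $\tau(v)$ attached at each $v$, and with a disjoint copy of every tree from $\tau_*$.

The *spoiler* $\mathcal K_S$ forbids whatever $S$ does not list. It plays the part of the super-spoilers of [Lut08, Bed21]. Put $\mathrm{Neg}_v=\sqcap_{C\in\Theta\setminus\tau(v)}\neg C$. Then $\mathcal K_S$ is the $\mathcal{ALCQI}$-KB containing $\mathcal K_D$, GCIs expressing $\delta$, the GCIs $\top\sqsubseteq\neg C$ for $C\in\Theta\setminus\tau_*$, and the assertions $\mathrm{Neg}_a(a)$.

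In regime II it also describes the lines. Let $N=\sqcup_bN_b$. For each name $a$ and bounded role $r$, we assert $({\le}k\ r^-.N)(a)$, where $k$ is the number of $r$-edges entering $a$ in $D$. We also assert $\Phi_0(a)$, where, along the line of $a$,
$$\Phi_i=\mathrm{Neg}_{v_i}\sqcap\mathop{\sqcap}_{r\text{ bounded}}\forall r^-.(O_i\sqcup\Psi_{i,r}).$$
Here $O_0=N$, $O_n=\top$, and $O_i=\bot$ for $0<i<n$. Moreover, $\Psi_{i,r}=\Phi_{i+1}$ if $i<j$ and $r=r_{i+1}$, and $\Psi_{i,r}=\bot$ otherwise. The size of $\mathcal K_S$ is polynomial.

**Lemma 2.14.** $\mathcal K$ and $q$ have a finite countermodel obeying $\delta$ iff there is a summary $S$ such that $\mathcal I_S\not\models q$ and $\mathcal K_S$ is finitely satisfiable.

*Proof ($\Rightarrow$).* Build $\mathcal H$ and $\mathcal J$ from the countermodel $\mathcal I$, and let $D$ be its diagram. In regime II, obtain the line of $a$ by following the bounded edges selected by $\sigma_0$ backwards from $a$ in $\mathcal H$, for as long as possible but for at most $n$ steps. This walk stays in the $U$-part, so each vertex on it has at most one bounded bundle. By (H1), it repeats no vertex and does not meet the core again.

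Let $\tau(v)$ list the concepts true at $v$ in $\mathcal H$, and let $\tau_*$ list those non-empty in $\mathcal H$. Then $\mathcal I_S$ maps homomorphically to $\mathcal H$ and hence to $\mathcal I$. So $\mathcal I_S\not\models q$.

Interpret $N_b$ as $\{(b,\sigma_0)\}$ in $\mathcal J$. A tree concept true at $(x,\sigma)$ is true at $x$. With Lemma 2.9, this gives all axioms of $\mathcal K_S$ except the assertions $\Phi_0(a)$.

For these, suppose that $\sigma$ agrees with $\sigma_0$ outside the bundles entering $v_0,\dots,v_{i-1}$, and let $i<n$. Every bounded non-core edge entering $(v_i,\sigma)$ lies above the next edge of the line. It starts at some $(v_{i+1},\sigma')$, where $\sigma'$ satisfies the same condition for $i+1$. Core edges occur only for $i=0$, and they start in $N$. Downward induction on $i$ shows that $(v_i,\sigma)$ satisfies $\Phi_i$. ∎

*Proof ($\Leftarrow$).* Build $\mathcal H$ and $\mathcal J$ from a finite model $\mathcal I$ of $\mathcal K_S$. By Lemma 2.9, $\mathcal J$ is a finite model of $\mathcal K$ that obeys $\delta$. Suppose that a disjunct of $q$ matches in $\mathcal J$. We show that each of its connected components $p$ matches in $\mathcal I_S$, which is a contradiction. The image $T$ of $p$ in $\mathcal H$ is slim, so Lemma 2.11 applies.

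In case (a), let $y$ be a variable sent to the chosen vertex. By Lemma 2.13, $\mathrm{Match}_y$ holds there. So it is non-empty in $\mathcal I$ and belongs to $\tau_*$. The component $p$ matches in its tree.

In case (b), consider the line of $T$ at a core vertex $a$, if there is one. By (H2), its edge into $a$ projects to an edge of $\mathcal I$ that starts at an unnamed element. That element is not in $N$, because the named predecessors exhaust the at-most assertion. Hence $\Phi_0(a)$ forces the line to spell an initial part of the line of $a$ in $S$, and its $i$-th vertex projects to an element satisfying $\mathrm{Neg}_{v_i}$.

In both regimes we thus obtain a map from the skeleton into $\mathcal I_S$ that preserves edges. If a concept of $\Theta$ holds in $T$ at a skeleton vertex, then it belongs to $\tau$ of the image of that vertex. This takes care of all atoms matched within the skeleton.

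The variables matched outside the skeleton split into connected sets. Each such set is matched in one attached good tree and forms a $(g,x)$-branch. So $\mathrm{Match}_{g,x}$ holds at the root of that tree, and it is attached at the corresponding vertex of $\mathcal I_S$. Lemma 2.13(2) extends the match to the set. ∎

This yields the following procedure.

> **Input:** an $\mathcal{ALCQ}$-KB $\mathcal K$ and a UCQ $q$.
> 1. Compute $\Theta$.
> 2. For each summary $S$ with $\mathcal I_S\not\models q$: if $\mathcal K_S$ is finitely satisfiable, return "not finitely entailed".
> 3. Return "finitely entailed".

There are exponentially many summaries, each of polynomial size. Lemmas 2.13 and 2.14 and (F3) therefore give:

**Lemma 2.15.** If $\delta$ is tame, finite UCQ entailment for $\mathcal{ALCQ}_\delta$ is in ExpTime.

The remaining upper bounds use the known method of removing short cycles (cf. [PH09]). We include the argument because we need combined complexity in the presence of ABoxes.

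**Lemma 2.16.** For every $\delta$, finite satisfiability for $\mathcal{ALCQ}^\cap_\delta$ is in ExpTime and finite UCQ entailment is in 2ExpTime.

*Proof.* First consider finite UCQ entailment for $\mathcal{ALCQI}$. Use summaries without lines, and let $\Theta$ contain all tree concepts with at most $|q|$ atoms over the symbols of $q$. The equivalence of Lemma 2.14 holds again. A countermodel satisfies the spoiler of its own summary $S$, and $\mathcal I_S$ maps into it. Conversely, apply Lemma 1.4 to a finite model of $\mathcal K_S$ and its core. In the cover, a connected component of $q$ can only be matched onto a tree, or onto a part of the core with trees attached. So it also matches in $\mathcal I_S$. There are doubly exponentially many summaries of exponential size, and (F3) gives 2ExpTime.

For $\mathcal{ALCQ}_\delta^\cap$, go through all diagrams $D$ and translate $\mathcal K_D$ into $\mathcal{ALCQI}$ by reifying edges. An edge becomes an element with exactly one $\mathit{src}$-successor and one $\mathit{tgt}$-successor, both vertices, and with a concept name $A_r$ for each of its roles.

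- A restriction $({\ge}k\ r_1\cap\dots\cap r_m.C)$ becomes $({\ge}k\ \mathit{src}^-.(A_{r_1}\sqcap\dots\sqcap A_{r_m}\sqcap\exists\mathit{tgt}.C))$, with $C$ translated recursively.
- GCIs are relativised to vertices, and degree bounds become at-most restrictions.
- The edges of $D$ receive names, with assertions fixing their ends and labels.
- An atom $r(x,y)$ becomes $\mathit{src}(z,x)\wedge A_r(z)\wedge\mathit{tgt}(z,y)$ with $z$ fresh.

This polynomial translation takes finite (counter)models to finite (counter)models. Conversely, a finite (counter)model of the translation describes a graph that contains $D$ and may have parallel edges. Lemma 1.4 with $n=2$ gives a cover without parallel edges, in which $D$ is induced. This cover is a finite (counter)model for the original input, and it obeys $\delta$. ∎

We can now state the classification.

**Theorem 2.17.** Let $\delta$ be a profile of load $\lambda$, and let $\mathcal L$ be one of $\mathcal{ALC}$, $\mathcal{ALCQ}$, $\mathcal{ALC}^\cap$, $\mathcal{ALCQ}^\cap$.

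1. Satisfiability, finite satisfiability and unrestricted (U)CQ entailment for $\mathcal L_\delta$ are ExpTime-complete.
2. $\mathcal L_\delta$ has the finite model property iff it is finitely controllable iff $\lambda<1$.
3. If $\mathcal L$ has role conjunction, finite (U)CQ entailment for $\mathcal L_\delta$ is ExpTime-complete for $\lambda<1$ and 2ExpTime-complete for $\lambda\ge1$.
4. If $\mathcal L$ has no role conjunction, finite (U)CQ entailment for $\mathcal L_\delta$ is ExpTime-complete for tame $\delta$ and 2ExpTime-complete otherwise.

*Proof.* ExpTime-hardness follows from (F4), using role names without bounds. The upper bounds in item 1 are given by Lemmas 2.3 and 2.16. Finite controllability implies the finite model property, so item 2 follows from Lemma 2.3 and Corollary 2.6. Item 3 follows from Lemmas 2.3, 2.7(A) and 2.16. Item 4 follows from Lemmas 2.15, 2.7(B) and 2.16. ∎

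For example, consider $\mathcal{ALC}^\cap$ with one constrained role of out-degree at most $2$. It is finitely controllable if the in-degree is bounded by $3$, while finite entailment is 2ExpTime-complete if the in-degree is bounded by $2$. For the two degree bounds that OWL offers as role characteristics, the theorem reads as follows.

**Corollary 2.18.** Let finitely many fixed roles be declared functional, inverse-functional or both. For $\mathcal{ALC}$, finite CQ entailment is 2ExpTime-complete if at least two roles are inverse-functional and one of these is not functional. For $\mathcal{ALC}^\cap$, it is 2ExpTime-complete if at least one role is inverse-functional. In all other cases it is ExpTime-complete.

Finally, we return to the question from Section 1. Extend $\mathcal{ALC}^\cap$ with an optional axiom that declares one fixed role inverse-functional. The unravelling in Lemma 2.3 shows that this logic is locally-forward. Since ExpTime $\neq$ 2ExpTime, we conclude:

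**Corollary 2.19.** There is a locally-forward DL with ExpTime-complete finite satisfiability and 2ExpTime-complete finite CQ entailment. Hence, in the finite-model case of the main theorem of [Bed21], "finitary locally-forward" cannot be replaced by "locally-forward".
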